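# On the quasiconvexity of separately continuous functions with pseudoconvex sublevel sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized convex functions; Pseudoconvex sublevel sets; Separate continuity; Radial continuity; Lower Hadamard directional derivative

**Abstract.** Ivanov proved that a continuous function on a convex subset of $\mathbf R^n$ has pseudoconvex sublevel sets exactly when it is quasiconvex. We ask whether continuity can be replaced by regularity along lines. On an open convex set, the equivalence is shown to hold for every function with finite partial derivatives. More generally, it holds for separately continuous functions which obey a common one-sided pointwise modulus of continuity in all but one of the variables. No joint semicontinuity is assumed. In contrast, for $n\ge2$ every continuous function on an open set is a uniform limit of functions with strongly pseudoconvex sublevel sets which are locally absolutely continuous on every line, continuous on every hyperplane, and quasiconvex on no ball. For functions of class $W^{1,p_i}_{\rm loc}$ on all lines parallel to the $i$th axis, $i=1,\dots,n$, the equivalence holds if and only if at most one $p_i$ equals 1.

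## 1. Introduction

In this paper we study how much regularity along lines forces a function with pseudoconvex sublevel sets to be quasiconvex. This class was introduced by Ivanov [10]. He showed that its continuous members are quasiconvex [10, Theorem 2], and he gave a member which is not quasiconvex [10, Example 1]. That example is discontinuous already on a line. Since quasiconvexity concerns only restrictions to lines, it is natural to expect that continuity along lines is enough.

We show that it is not enough, even when all the restrictions are absolutely continuous. On the other hand, on an open convex set it suffices to have continuity along lines parallel to the axes, together with an arbitrarily weak common rate of continuity in $n-1$ of the variables. In particular, the existence of partial derivatives suffices. We obtain a complete characterization of the separately continuous quasiconvex functions on such sets, and we show that its assumptions are sharp.

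The earlier positive results known to us rely on closedness or lower semicontinuity. Closed sets which are pseudoconvex at all their points were studied by Borwein and O'Brien [5] and Borwein [4]. For a lower semicontinuous function on $\mathbf R^n$, pseudoconvexity of the sublevel sets makes the subdifferential quasimonotone, so quasiconvexity follows from Aussel, Corvellec and Lassonde [2]; see also Aussel [1]. These results do not cover functions with partial derivatives, which need not be lower semicontinuous even when they are quasiconvex (Example 1). Semicontinuity along lines is enough in criteria based on Dini derivatives (Diewert [9], Ivanov [11, Theorem 3]). Those criteria compare values on one line, whereas a tangent cone takes all nearby points into account.

Several of our tools are classical. We use Kershner's theorem [12] on separately continuous functions. The category argument on a closed exceptional set follows the pattern of the Looman–Menchoff theorem [15]. Joint continuity is then obtained as in Young's theorem on separately monotone functions (see [13]). Discontinuous functions which are continuous on lines or smooth curves are commonly built from thin bumps that accumulate at a point; see [3,6,7,14]. In our construction the bumps are arranged so that every point of the domain has steep descent in every direction.

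We now fix the terminology. We write $e_1,\dots,e_n$ for the standard basis and $B(x,r)$ for a closed Euclidean ball. A *box* is a product of bounded open intervals. Let $f:S\to\mathbf R$, where $S\subset\mathbf R^n$, and put
$$L(x):=\{y\in S\mid f(y)\le f(x)\}.$$
The Bouligand cone $T(A,x)$ consists of the limits of sequences $u_k$ such that $x+t_ku_k\in A$ for some $t_k\to+0$. Its closed convex hull is the pseudotangent cone $PT(A,x)$. Following [10], for $K=T$ or $K=PT$ we write $f\in PCLS(K)$ if
$$L(x)\subset x+K(L(x),x)\quad\text{for all }x\in S.$$
On a convex set, $f$ is quasiconvex if all the sets $L(x)$ are convex.

For open $S$, the lower Hadamard derivative and the corresponding subdifferential are
$$f^{\downarrow}_H(x;u):=\liminf_{(t,u')\to(+0,u)}\frac{f(x+tu')-f(x)}{t},$$
$$\partial f(x):=\{\xi\mid\langle\xi,u\rangle\le f^{\downarrow}_H(x;u)\text{ for all }u\}.$$
The set $L(x)$ is *strongly pseudoconvex* [10, Definition 2] if $f^{\downarrow}_H(x;y-x)<0$ for all $y\in L(x)\setminus\{x\}$.

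A function is *radially continuous* if its restriction to every line is continuous. It is *separately continuous* if this holds for the lines parallel to the axes. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to+0$. A *$C^{1,\alpha}$ hypersurface*, $0<\alpha\le1$, is locally the zero set of a function with a nonvanishing $\alpha$-Hölder gradient.

Section 2 contains the characterization, and Section 3 the counterexamples. In Section 4 we combine them into necessary and sufficient regularity conditions.

## 2. Characterizations of the separately continuous quasiconvex functions

**Definition 1.** Let $f$ be defined on an open set, $\omega$ be a modulus and $u\ne0$. We call $x$ an *$\omega$-knot* of $f$ in direction $u$ if
$$\liminf_{t\to+0}\frac{\tau\big(f(x+\sigma tu)-f(x)\big)}{\omega(t)}=-\infty\quad\text{for all }\sigma,\tau\in\{-1,1\}.$$
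We call $f$ *controlled in direction $u$* if, for some modulus $\omega$, the orthogonal projection of the set of these knots on $u^\perp$ is of first category in $u^\perp$.

For $\omega(t)=t$ these are the classical knot points, where both upper Dini derivates are $+\infty$ and both lower ones are $-\infty$. Thus the definition requires only one of four one-sided estimates, and only on generic lines. The signs and the constant in the estimate may depend on the point.

**Lemma 1.** *Each of the following conditions implies that $f$ is controlled in direction $u$:*

(i) *at every point, at least one of the four Dini derivates along $u$ is finite;*

(ii) *the restrictions of $f$ to the lines parallel to $u$ are locally Hölder, with arbitrary exponents;*

(iii) *$f$ is quasiconvex;*

(iv) *$f$ is continuous.*

**Proof.** In each case there are no $\omega$-knots for a suitable $\omega$. In (i) take $\omega(t)=t$, and in (ii) take $\omega(t)=1/\log(e+1/t)$. In (iii) any modulus will do, because $f\ge f(x)$ on at least one side of $x$ on each line. In (iv) let $\omega_j$ be the moduli of continuity of $f$ on compact sets whose interiors exhaust the domain. With $\|u\|=1$, take $\omega(t)=t+\sum_j2^{-j}\min\{1,\omega_j(t)\}$. □

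**Lemma 2.** *Let $g$ be separately continuous on a box in $\mathbf R^n$.*

(i) *If $n\ge2$, the projection of the set of discontinuity points of $g$ on each coordinate hyperplane is of first category in that hyperplane.*

(ii) *If $g\ge0$ outside a set of first category, then $g\ge0$ everywhere.*

**Proof.** Claim (i) is Kershner's theorem [12]; see also [7]. Claim (ii) is clear for $n=1$. For $n>1$, the Kuratowski–Ulam theorem and induction give $g(\cdot,s)\ge0$ for a dense set of values $s$ of the last variable. Continuity in $s$ completes the proof. □

For a function $g$ on an open set $W$, denote by $F(g)$ the set of points which have no neighborhood where $g$ is constant. This set is closed in $W$.

**Lemma 3.** *Let $n\ge2$, and let $g$ be separately continuous on an open set $W\subset\mathbf R^n$ and controlled in direction $e_i$ with modulus $\omega$. Then every box $Q\subset W$ which meets $F(g)$ contains a box $Q'$ which meets $F(g)$ and has the following property. There are $k>0$ and $\sigma,\tau\in\{-1,1\}$ such that*
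$$\tau\big(g(x+\sigma te_i)-g(x)\big)\ge-k\omega(t)\tag{1}$$
*whenever $t>0$ and $x,\ x+\sigma te_i\in Q'$.*

**Proof.** $1^0)$ Put $F=F(g)$, and let $\pi$ be the projection along $e_i$. By the hypothesis and Lemma 2(i), there are closed nowhere dense sets $N_k\subset e_i^\perp$ whose union $N$ contains the projections of all $\omega$-knots and all discontinuity points in $Q$.

For a positive integer $k$, let $E(k,\sigma,\tau)$ be the set of $x\in F\cap Q$ which satisfy (1) for all $t\in(0,1/k)$ with $x+\sigma te_i\in W$. The countably many sets $F\cap Q\cap\pi^{-1}(N_k)$ and $E(k,\sigma,\tau)$ cover the locally compact space $F\cap Q$. By Baire's theorem, one of them is dense in $F\cap Q'$ for some box $Q'\subset Q$ which meets $F$. We can take $\operatorname{diam}Q'<1/k$. There are two cases.

(A) $F\cap Q'\subset\pi^{-1}(N_k)$. In this case we put $\sigma=\tau=1$.

(B) $E(k,\sigma,\tau)$ is dense in $F\cap Q'$.

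$2^0)$ Let $t>0$, let $x$ and $y=x+\sigma te_i$ belong to $Q'$, and suppose that $\pi x\notin N$. We prove (1). We may assume that $g(x)\ne g(y)$. Then $[x,y]$ meets $F$, so case (B) holds.

Let $z=x+\sigma se_i$ be the point of $F\cap[x,y]$ nearest to $x$. The function $g$ is constant on $[x,z)$ and continuous on the segment. Hence $g(z)=g(x)$ and $s<t$. Choose $z_j\in E(k,\sigma,\tau)$ with $z_j\to z$. For large $j$,
$$\tau\big(g(z_j+\sigma(t-s)e_i)-g(z_j)\big)\ge-k\omega(t-s)\ge-k\omega(t).$$
Since $\pi z=\pi y\notin N$, the function $g$ is jointly continuous at $z$ and at $y$. Passing to the limit gives (1).

$3^0)$ Fix $t>0$. The left side of (1) is a separately continuous function of $x$ on $Q'\cap(Q'-\sigma te_i)$, which is a box or is empty. By $2^0)$, inequality (1) holds there outside the first category set $\pi^{-1}(N)$. By Lemma 2(ii), it holds everywhere. □

**Theorem 1.** *Let $g$ be nonconstant and separately continuous on a connected open set $W\subset\mathbf R^n$. Suppose that $g$ is controlled in the directions $e_1,\dots,e_{n-1}$. Then there is a box in $W$ on which $g$ is both continuous and nonconstant.*

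**Proof.** The set $F(g)$ is nonempty because $W$ is connected. Apply Lemma 3 successively for $i=1,\dots,n-1$. We obtain a box $Q$ which meets $F(g)$ and on which an estimate of the form (1) holds for every $i<n$. Clearly $g$ is not constant on $Q$.

We prove by downward induction on $i$ that $g$ is continuous on $Q$ in $(x_i,\dots,x_n)$ when the other variables are fixed. For $i=n$ this is assumed. Suppose that it is true for $i+1$. Write the function as $g(s,w)$, where $s=x_i$ and $w=(x_{i+1},\dots,x_n)$. Changing the signs of $s$ and $g$ if necessary, we may assume that $\sigma=\tau=1$ in (1). For small $\delta>0$ and $|s-s_0|<\delta$ we have
$$g(s_0-\delta,w)-k\omega(2\delta)\le g(s,w)\le g(s_0+\delta,w)+k\omega(2\delta).$$
Let first $(s,w)\to(s_0,w_0)$, using the induction hypothesis. Then let $\delta\to+0$, using continuity in $s$. We get $g(s,w)\to g(s_0,w_0)$. □

It is classical that a function of two variables with partial derivatives is continuous on a dense open set (see [16]). That conclusion would not suffice below, as Example 3 shows. We need a box on which the function also varies.

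**Theorem 2** *(Characterization of quasiconvexity).* *Let $f$ be separately continuous on an open convex set $S\subset\mathbf R^n$ and controlled in the directions $e_1,\dots,e_{n-1}$. Then the following statements are equivalent:*

(a) *$f$ is quasiconvex;*

(b) *$f\in PCLS(T)$;*

(c) *$f\in PCLS(PT)$;*

(d) *$x,y\in S$, $f(y)<f(x)$ and $\xi\in\partial f(x)$ imply $\langle\xi,y-x\rangle\le0$.*

*Consequently, a separately continuous function on $S$ is quasiconvex if and only if it belongs to $PCLS(PT)$ and is controlled in $n-1$ coordinate directions.*

**Proof.** $1^0)$ The implications (a) ⇒ (b) ⇒ (c) are immediate. If $\xi\in\partial f(x)$ and $u\in T(L(x),x)$, then $\langle\xi,u\rangle\le f^{\downarrow}_H(x;u)\le0$. The inequality $\langle\xi,u\rangle\le0$ extends to $PT(L(x),x)$. Hence (c) implies (d).

$2^0)$ Assume (d). Fix a number $c$ for which $A=\{x\in S\mid f(x)<c\}$ is nonempty, and put $W=\operatorname{conv}A$. If $x\in A$, then $x\pm\delta e_i\in A$ for all $i$ and small $\delta$. Thus $A\subset\operatorname{int}W$, and therefore $W$ is open.

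Consider $g=\max\{f,c\}$ on $W$. It is separately continuous. Each increment of $g$ is the corresponding increment of $f$ multiplied by a number in $[0,1]$. Hence every $\omega$-knot of $g$ is an $\omega$-knot of $f$, and $g$ is controlled in the directions $e_1,\dots,e_{n-1}$.

$3^0)$ We prove that $g$ is constant. Otherwise, by Theorem 1, it is continuous and nonconstant on a box $Q\subset W$. On the open set $G=\{x\in Q\mid g(x)>c\}$, the function $f=g$ is continuous and takes uncountably many values. So it is not locally constant on $G$. Hence there are a ball $B(z,r)\subset G$ and a point $a$ with $\rho:=\|a-z\|<r$ and $f(a)<f(z)$.

We use a penalization, as in the constancy criterion of [8]. Put
$$\theta(x)=\varepsilon\|x-z\|^2+M\big(\max\{0,\|x-z\|-\rho\}\big)^2,$$
where $0<\varepsilon\rho^2<f(z)-f(a)$ and $M(r-\rho)^2>f(z)-c$. The function $f+\theta$ is less than $f(z)$ at $a$, equal to $f(z)$ at $z$, and greater than $f(z)$ on the boundary of the ball. Therefore it attains its minimum over the ball at an interior point $p\ne z$. The vector $\xi=-\nabla\theta(p)$ is nonzero and belongs to $\partial f(p)$.

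Since $f(p)>c$, condition (d) gives $\langle\xi,y-p\rangle\le0$ for all $y\in A$, and hence for all $y\in W$. This is impossible, because $p$ is an interior point of $W$.

$4^0)$ Thus $g\equiv c$, that is, $f\le c$ on $\operatorname{conv}A$. Given $x,y\in S$, apply this with every $c>\max\{f(x),f(y)\}$. We obtain $f\le\max\{f(x),f(y)\}$ on $[x,y]$, which proves (a). The last assertion follows from Lemma 1(iii). □

**Corollary 1.** *Let $f$ have finite first-order partial derivatives at every point of an open convex set. Then $f\in PCLS(PT)$ if and only if $f$ is quasiconvex.*

**Proof.** Apply Lemma 1(i) and Theorem 2. □

By Lemma 1(iv), the next corollary contains [10, Theorem 2].

**Corollary 2.** *Let $f$ be radially continuous on a convex set $S$ of dimension $d\ge1$. Suppose that on the relative interior $\operatorname{ri}S$, regarded as an open subset of the affine hull, $f$ is controlled in $d-1$ linearly independent directions. Then $f\in PCLS(PT)$ if and only if $f$ is quasiconvex.*

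**Proof.** Let $f\in PCLS(PT)$. Tangent cones are local objects, so the restriction of $f$ to $\operatorname{ri}S$ is also in $PCLS(PT)$. By Theorem 2 in suitable affine coordinates, this restriction is quasiconvex. Let $x,y\in S$ and $z\in[x,y]$. Apply to these three points the homothety with a center in $\operatorname{ri}S$ and ratio $\lambda\in(0,1)$. Letting $\lambda\to1$ gives $f(z)\le\max\{f(x),f(y)\}$. The converse is clear. □

The following example shows that the functions in Corollary 1 need not be lower semicontinuous.

**Example 1.** On $\mathbf R^2$ put
$$f(x_1,x_2)=-\frac{x_1^2x_2^2}{(x_1^2+x_2^2)^2}\quad\text{if }x_1>0,\ x_2>0,$$
and $f=0$ elsewhere. The partial derivatives exist everywhere. Each set $L(x)$ is the whole plane, or a convex sector or ray with its vertex removed. So $f$ is quasiconvex. However, $f(0,0)=0$ and $f(t,t)=-1/4$ for $t>0$.

Continuity in the last variable cannot be omitted from Theorem 2.

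**Example 2.** Let $f=1$ on the hyperplane $x_n=0$ and $f=0$ elsewhere. This function does not depend on $x_1,\dots,x_{n-1}$, and every set $L(x)$ is open. Hence $f\in PCLS(T)$, but $f$ is not quasiconvex.

## 3. Radially continuous functions with pseudoconvex sublevel sets

In this section $n\ge2$, and a *cone* means a nonempty open cone in $\mathbf R^n\setminus\{0\}$. We first construct a model function. Its main feature is that from every point where its value exceeds 1, one can move higher in a prescribed cone of directions.

**Lemma 4.** *For every cone $V$ there is a function $\psi:\mathbf R^n\to[0,5]$, vanishing for $\|x\|\ge1$, with the following properties:*

(i) *$\psi$ is $C^\infty$ outside the origin, $\psi(0)=0$, and $\psi(x)\ge\sqrt{\|x\|}$ near the origin;*

(ii) *$\psi$ is continuous on every $C^{1,\alpha}$ hypersurface, for every $\alpha$, and on every line it is absolutely continuous with total variation at most 20;*

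(iii) *$\psi(b)\ge3$ for some $b$, and for every $x$ with $\psi(x)>1$ there is $y\in x+V$ such that $\psi(y)\ge\psi(x)+\|y-x\|$.*

**Proof.** $1^0)$ Choose an orthonormal basis $v_1,\dots,v_n$ with $-v_1\in V$, and put
$$d_j=v_1+j^{-1}v_2+\dots+j^{1-n}v_n.$$
We consider only $j\ge j_0\ge1$, where $j_0$ is so large that $-d_j\in V$ for these $j$. The lines $\mathbf Rd_j$ are distinct and converge to the different line $\mathbf Rv_1$. Hence there are balls $D_j\subset-V$, with centers $d_j$ and radii less than $2^{-j}$, such that no line through the origin meets two of them.

Choose inductively $s_j\in(0,2^{-j})$ so that the balls $B_j=s_jD_j$, with centers $b_j=s_jd_j$, satisfy
$$\|x\|\le4^{-j-3}\quad\text{and}\quad b_{j+1}-x\in V\qquad\text{for all }x\in B_j,\tag{2}$$
and no line meets three of them. It is enough to take each $s_{j+1}$ small. Indeed, $-B_j$ is a compact subset of $V$. Also, the union of the lines which meet two of the disjoint balls $B_{j_0},\dots,B_j$ is closed and does not contain the origin.

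$2^0)$ Let $\chi:[0,\infty)\to[0,1]$ be $C^\infty$ on $(0,\infty)$, equal to $\sqrt s$ on $[0,1/4]$, zero on $[1,\infty)$, and first nondecreasing and then nonincreasing. Let $\beta_j$ be a $C^\infty$ function on $\mathbf R^n$ which is a nonincreasing function of $\|x-b_j\|$, equals 1 at $b_j$, and vanishes outside $B_j$. Define
$$\psi(x)=\chi(\|x\|)+\sum_{j\ge j_0}(4-2^{-j})\beta_j(x).$$
Property (i) is clear, and $\psi(b_{j_0})\ge3$. If $\psi(x)>1$, then $x\in B_j$ for some $j$. Take $y=b_{j+1}$. By (2), $y\in x+V$ and
$$\psi(y)-\psi(x)\ge2^{-j-1}-2^{-j-3}\ge2\cdot4^{-j-3}\ge\|y-x\|.$$
This proves (iii).

$3^0)$ On any line, $\chi(\|x\|)$ is absolutely continuous with variation at most 4. At most two other terms of $\psi$ are nonzero on that line, and each has variation at most 8.

Now consider a $C^{1,\alpha}$ hypersurface through the origin. Near the origin it is given by $\Phi=0$, where
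$$\Phi(x)=\langle a,x\rangle+O(\|x\|^{1+\alpha}),\qquad a\ne0.$$
The number $\langle a,d_j\rangle$ is a nonzero polynomial in $1/j$ of degree less than $n$. Hence there are $c,C>0$ such that, for large $j$ and $x\in B_j$,
$$|\Phi(x)|\ge s_j\big(cj^{1-n}-\|a\|2^{-j}-C2^{-\alpha j}\big)>0.$$
So the hypersurface meets only finitely many $B_j$, and the restriction of $\psi$ to it is continuous. For hypersurfaces which do not contain the origin, continuity follows from (i). □

We shall use twice a standard consequence of partitions of unity: a positive function on an open set which is locally bounded away from zero has a positive continuous minorant.

**Lemma 5.** *Let $\Omega\subset\mathbf R^n$ be nonempty and open, $g\in C^\infty(\Omega)$, and $\eta:\Omega\to(0,\infty)$ be continuous. Let $V$ be a cone and $k$ a positive integer. Then there are a set $P\subset\Omega$ with no accumulation point in $\Omega$, disjoint balls $B(p,r_p)\subset\Omega$, $p\in P$, with $\sum r_p\le2^{-k}$, and a function*
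$$\varphi(x)=\sum_{p\in P}h_p\,\psi\Big(\frac{x-p}{r_p}\Big),\qquad h_p>0,\quad x\in\mathbf R^n,$$
*where $\psi$ is given by Lemma 4, such that:*

(i) *$\varphi\le\min\{\eta,2^{-k}\}$ on $\Omega$, and $\varphi$ is $C^\infty$ on $\Omega\setminus P$;*

(ii) *$\varphi$ is lower semicontinuous, continuous at every point outside $P$, and continuous on every $C^{1,\alpha}$ hypersurface; on every line it is absolutely continuous with variation at most $2^{-k}$;*

(iii) *for every $x\in\Omega$ there is $y\in\Omega\cap(x+V)$ with $\|y-x\|<1/k$ and*
$$g(y)-\varphi(y)<g(x)-\varphi(x)-k\|y-x\|.$$

**Proof.** $1^0)$ Cover $\Omega$ by compact sets $K_m$, $m\ge1$, with open neighborhoods $U_m\subset\Omega$ which form a locally finite family in $\Omega$. Choose a continuous function $h>0$ on $\Omega$ such that $10h\le\eta$, and $40h\le2^{-k-m}$ on $U_m$.

Let $\mathcal O$ be the set of pairs $(x,y)\in\Omega\times\Omega$ with
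$$y-x\in V,\qquad\|y-x\|<1/k,\qquad g(y)-3h(y)<g(x)-2h(x)-k\|y-x\|.$$
This set is open. It contains $(x,y)$ whenever $y\in x+V$ is close enough to $x$. By compactness, for each $m$ there are finitely many products $C\times O\subset\mathcal O$ such that the sets $C$ cover $K_m$ and the sets $O\subset U_m$ are nonempty and open.

Select one point from each of these sets $O$, and denote the resulting finite set by $P_m$. Since $n\ge2$, we can arrange that all selected points are distinct and that no three points of the same $P_m$ are collinear. The set $P=\bigcup P_m$ has no accumulation point in $\Omega$.

$2^0)$ Put $h_p=\max_{B(p,r_p)}h$, and take the radii so small that:

- the balls are disjoint, and each lies in the set $O$ from which its center was selected;
- no line meets three balls with centers in the same $P_m$;
- $\sum r_p\le2^{-k}$ and $2r_p<1/k$;
- $h_p\le2h$ and $h_p/r_p>k+\|\nabla g\|$ on $B(p,r_p)$.

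The sum defining $\varphi$ is locally finite in $\Omega$, and $\varphi\le10h$. This gives (i). The terms with $p\in P_m$ form a finite sum, bounded by $2^{-k-m}$. Its variation on any line is at most $2\cdot20\cdot2^{-k-m}/40=2^{-k-m}$. So the series over $m$ converges uniformly, and on each line it converges in variation. Since $\psi$ is lower semicontinuous, (ii) follows from Lemma 4.

$3^0)$ We prove (iii). Suppose first that $\varphi(x)\le2h(x)$. There is $p\in P$ with $\{x\}\times B(p,r_p)\subset\mathcal O$. The point $y=p+r_pb$ satisfies $\varphi(y)\ge3h(y)$, and the claim follows from $(x,y)\in\mathcal O$.

Suppose now that $\varphi(x)>2h(x)$. Then $x\in B(p,r_p)$ for some $p$, and $\psi((x-p)/r_p)>1$. Lemma 4(iii) gives a point $y\in x+V$ in the same ball with
$$\varphi(y)-\varphi(x)\ge(h_p/r_p)\|y-x\|.$$
The claim follows from the choice of $r_p$. □

**Theorem 3** *(Density of the counterexamples).* *Let $S\subset\mathbf R^n$, $n\ge2$, be nonempty and open. Let $g:S\to\mathbf R$ and $\varepsilon:S\to(0,\infty)$ be continuous. Then there is an upper semicontinuous function $f$ on $S$ with $|f-g|<\varepsilon$ such that:*

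(a) *$f^{\downarrow}_H(x;u)=-\infty$ for all $x\in S$ and $u\in\mathbf R^n$;*

(b) *$f$ has only countably many points of discontinuity;*

(c) *$f$ is locally absolutely continuous on every line, and continuous on every $C^{1,\alpha}$ hypersurface for every $\alpha$;*

(d) *for each direction, $f$ is $C^\infty$ on almost every line with that direction.*

*In particular, $f\in PCLS(T)$, all the sets $L(x)$ are strongly pseudoconvex, and $f$ is quasiconvex on no ball.*

**Proof.** $1^0)$ Choose $f_0\in C^\infty(S)$ with $|f_0-g|<\varepsilon/2$. Put $\Omega_0=S$ and $\mu_0=\varepsilon/2$. Fix cones $V_1,V_2,\dots$ such that every cone contains $V_k$ for infinitely many $k$.

Suppose that $f_{k-1}$ is defined on $S$ and is $C^\infty$ on the open set $\Omega_{k-1}$. Suppose also that $\mu_0,\dots,\mu_{k-1}$ are positive and continuous on $\Omega_{k-1}$. Apply Lemma 5 to $\Omega_{k-1}$, $f_{k-1}$, $V_k$, $k$ and
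$$\eta=2^{-k}\min\{\mu_0,\dots,\mu_{k-1}\}.$$
We obtain $P_k$ and $\varphi_k$. Put $f_k=f_{k-1}-\varphi_k$ and $\Omega_k=\Omega_{k-1}\setminus P_k$. Then $\Omega_k$ is open and $f_k$ is $C^\infty$ on it.

For $x\in\Omega_k$ consider
$$m_k(x)=\sup\{f_k(x)-f_k(y)-k\|y-x\|\mid y\in S\cap(x+V_k),\ \|y-x\|<1/k\}.$$
This function is positive by Lemma 5(iii). It is lower semicontinuous, because for fixed $y$ the constraints on $x$ are open and $f_k$ is continuous on $\Omega_k$. Choose a continuous function $\mu_k$ on $\Omega_k$ with $0<\mu_k<m_k$. This completes the induction.

$2^0)$ Define $f=f_0-\sum_k\varphi_k$. Then $0\le f_0-f\le\varepsilon/2$, so $|f-g|<\varepsilon$. The series converges uniformly, and on every line it converges in variation. Hence $f$ is upper semicontinuous, and (b) and (c) hold.

The radii of all the balls used in the construction have a finite sum. By the Borel–Cantelli lemma, almost every line with a given direction meets only finitely many of these balls and contains none of their centers. This proves (d).

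$3^0)$ We show that for every $x\in S$ and every $k$ there is $y_k\in S\cap(x+V_k)$ with
$$\|y_k-x\|<1/k,\qquad f(y_k)<f(x)-k\|y_k-x\|.\tag{3}$$
Suppose that $x$ belongs to all the sets $\Omega_l$. Then
$$f(x)\ge f_k(x)-\sum_{l>k}2^{-l}\mu_k(x)\ge f_k(x)-\mu_k(x).$$
Since $\mu_k(x)<m_k(x)$, there is $y_k\in S\cap(x+V_k)$ with $\|y_k-x\|<1/k$ and
$$f(y_k)\le f_k(y_k)<f_k(x)-\mu_k(x)-k\|y_k-x\|.$$
This gives (3).

Otherwise $x\in P_l$ for some $l$. Then $\varphi_j(x)=0$ for all $j\ge l$, so $f(x)=f_{l-1}(x)$. By Lemma 4(i), there is $c>0$ such that
$$f(y)\le f_{l-1}(y)-c\sqrt{\|y-x\|}\quad\text{for all }y\text{ near }x.$$
The function $f_{l-1}$ is smooth near $x$. Hence (3) holds for every point of $x+V_k$ sufficiently close to $x$.

$4^0)$ Let $u\ne0$. Along a subsequence, the directions of $y_k-x$ converge to the direction of $u$. Taking $t_k=\|y_k-x\|/\|u\|$ in (3), we obtain $f^{\downarrow}_H(x;u)=-\infty$. For $u=0$ take $t_k=\sqrt k\,\|y_k-x\|$. This proves (a).

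It follows from (a) that $T(L(x),x)=\mathbf R^n$ and that $L(x)$ is strongly pseudoconvex. Finally, apply (a) at the vertices of a simplex which has the origin in its interior. We see that each $x$ is a convex combination of arbitrarily close points where $f<f(x)$. So $f$ is quasiconvex on no ball. □

The classes $PCLS(T)$ and $PCLS(PT)$ have the same continuous members on a convex set [10, Corollary 1]. This also fails under radial continuity.

**Corollary 3.** *For $n\ge2$ there is a radially continuous function on $\mathbf R^n$ which belongs to $PCLS(PT)$ but not to $PCLS(T)$.*

**Proof.** Apply Theorem 3 on $\mathbf R^n\setminus\{0\}$ with $g(x)=x_1x_2-2\|x\|^4$ and $\varepsilon(x)=\|x\|^4$. Put $f(0)=0$. The extended function is continuous at the origin, and therefore it is radially continuous. At each $x\ne0$ we have $T(L(x),x)=\mathbf R^n$. Also,
$$x_1x_2-3\|x\|^4\le f(x)\le x_1x_2-\|x\|^4.$$
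Hence $T(L(0),0)=\{u\mid u_1u_2\le0\}$ and $PT(L(0),0)=\mathbf R^n$. The point $e_1+e_2$ lies in $L(0)$ but not in $T(L(0),0)$. □

The next example shows that adding continuity on a dense open set to radial continuity does not help.

**Example 3.** Let $f$ be given by Theorem 3 on $\mathbf R^n$. Let $\gamma:\mathbf R\to\mathbf R$ be a continuous nondecreasing function which is locally constant on a dense open set $G$ and is not constant on the range of $f$. Put $q=\gamma\circ f$. Then $q$ is radially continuous. Its sublevel set at $x$ contains that of $f$, so its Bouligand cone at $x$ is $\mathbf R^n$ and $q\in PCLS(T)$.

On every ball $f$ takes a nondegenerate interval of values. By (b), it takes a value from $G$ at some point of continuity. Thus $q$ is locally constant on a dense open set.

Suppose that $q$ is quasiconvex. Then each $x$ is an interior point of its sublevel set, that is, a local maximizer. Consequently $q$ takes only countably many values. This is impossible for a nonconstant radially continuous function.

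## 4. Necessary and sufficient regularity conditions

For a class $\mathcal F$ of functions on a convex set, we say that *the sublevel set criterion holds in $\mathcal F$* if every $f\in\mathcal F\cap PCLS(PT)$ is quasiconvex.

**Theorem 4** *(Exact conditions along lines).* *Let $S\subset\mathbf R^n$, $n\ge2$, be a nonempty open convex set.*

(a) *Let $p_1,\dots,p_n\in[1,\infty]$. Let $\mathcal F$ consist of the functions which, for each $i$ and on each line parallel to $e_i$, are locally absolutely continuous with derivative in $L^{p_i}_{\rm loc}$. The sublevel set criterion holds in $\mathcal F$ if and only if at most one $p_i$ equals 1.*

(b) *Let $\Theta$ be a set of nonzero vectors. Let $\mathcal F$ consist of the radially continuous functions which are differentiable on each line parallel to a vector from $\Theta$. The sublevel set criterion holds in $\mathcal F$ if and only if $\dim\operatorname{span}\Theta\ge n-1$.*

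*Both statements remain true with $PCLS(T)$ in place of $PCLS(PT)$.*

**Proof.** *Sufficiency.* In (a), Hölder's inequality and Lemma 1(ii) show that the functions are controlled in direction $e_i$ whenever $p_i>1$. After renumbering the variables, Theorem 2 applies. In (b), use Lemma 1(i) and Corollary 2.

*Necessity.* Let $q$ be given by Theorem 3 on $\mathbf R^2$, and let $A:\mathbf R^n\to\mathbf R^2$ be linear and onto. Put $f=q\circ A$ on $S$. Since $A$ has a linear right inverse, $f^{\downarrow}_H\equiv-\infty$. As in step $4^0)$ of the proof of Theorem 3, $f\in PCLS(T)$ and $f$ is not quasiconvex. Moreover, $f$ is locally absolutely continuous on every line and constant on the lines parallel to $\ker A$.

If $p_i=p_j=1$ with $i\ne j$, take $Ax=(x_i,x_j)$. If $\dim\operatorname{span}\Theta\le n-2$, choose $A$ with $\Theta\subset\ker A$. In both cases $f\in\mathcal F$. □

**Remark 1.** None of the quantitative features of the control assumption in Theorem 2 can be relaxed in the following ways.

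- The number $n-1$ of controlled directions cannot be lowered, by Theorem 4(b).
- The modulus cannot be allowed to depend on the line, because every continuous function of one variable has a modulus (Lemma 1(iv)) and the function of Theorem 3 is radially continuous.
- Sets of first category cannot be replaced by sets of measure zero in Definition 1, by Theorem 3(d).

**Remark 2.** The hypersurfaces in Theorem 3(c) cannot be taken merely of class $C^1$. A function which is continuous on all $C^1$ hypersurfaces is continuous, and then [10, Theorem 2] applies. This is the analogue of Rosenthal's theorem for curves [14], and it follows from a short argument.

Let $x^j\to0$, $x^j\ne0$. After a rotation and a passage to a subsequence, we have $x^j/\|x^j\|\to e_1$ and $0<x_1^{j+1}<x_1^j/4$. Let $\beta$ be a smooth function supported in $(1/2,3/2)$ with $\beta(1)=1$. Then
$$x_2=\sum_jx_2^j\,\beta(x_1/x_1^j)$$
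is a $C^1$ hypersurface which contains the origin and all the points $x^j$.

**Remark 3.** A radially lower semicontinuous function which is pseudoconvex with respect to the lower Dini derivative is quasiconvex [9], [11, Theorem 3]. Theorem 3(a) shows that, for $n\ge2$, the lower Hadamard derivative cannot replace the Dini derivative in this result. This is so even for strictly pseudoconvex functions which are locally absolutely continuous on every line.
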